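\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{An Exact Convergence Criterion for Q-Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Lim proved that the mean recursion of linear Q-learning converges exponentially if the joint spectral radius (JSR) of its policy-indexed matrices is less than one. This paper replaces that sufficient condition by a necessary and sufficient one. For a polyhedral cone of rewards, such as the set of all rewards or the ray through one reward, we define an anchored spectral radius that never exceeds the JSR. The recursion is globally asymptotically stable for each reward in the cone if and only if this radius is less than one. In that case the radius is the exact worst-case rate, the constants do not depend on the reward, and finitely many linear programs certify convergence. The radius can be zero while the JSR is arbitrarily large. We also obtain the exact condition and the exact transient exponent for small-step finite-time bounds under independent or Markovian sampling. With two features, this condition reduces to checking traces and determinants.
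\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} is often combined with linear function approximation (LFA) when a Markov decision process (MDP) is too large for a table. The resulting algorithm, linear Q-learning, can diverge~\cite{baird}. Lee and Lim~\cite{leelim} wrote its error as a switching linear system with one matrix for each policy. Their main theorem states that a joint spectral radius (JSR) below one gives a unique projected Bellman fixed point and global exponential convergence. From the same condition they derived a finite-time bound for independent samples. They also showed by an example that the condition is not necessary, because it admits switching sequences that the algorithm never produces.

This paper finds the exact condition. The reward enters the error dynamics only through the position of the fixed point, which we call the anchor. The anchor stays fixed during a run, and the worst growth rate over fixed anchors is the \emph{anchored spectral radius}. Theorem~\ref{thm:main} shows that, on any polyhedral cone of rewards, this radius is below one exactly when the deterministic recursion is globally asymptotically stable for each reward separately. Thus a qualitative property implies an exponential bound that is uniform in the reward, and it always has a finite linear programming (LP) certificate. The difficulty is that estimates for a single reward can degenerate as the fixed point approaches a tie between actions. Indeed, the theorem fails for general closed convex cones of rewards. For polyhedral cones, we show that every trajectory of a limiting error system is also an error trajectory for an actual reward in the cone.

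Theorem~\ref{thm:stochastic} gives the corresponding characterization for the sampled algorithm with small step-sizes, and it allows Markovian observations. Theorem~\ref{thm:planar} evaluates the small-step criterion and its rate in closed form for two features and for a block triangular class in every dimension. The examples include convergent instances in which the mean update is not a contraction in any norm at any step-size.

\section{Related Work}
Sufficient conditions for linear Q-learning with a fixed sampling distribution include covariance inequalities~\cite{melo,chen2022}, diagonal dominance~\cite{limlee}, and the JSR condition of~\cite{leelim}, which is the closest work. Each makes the mean update a contraction in some norm for small step-sizes. The restriction to policies that are greedy for some parameter is already present in~\cite{melo,limlee}. The JSR method has been applied to target networks~\cite{leetarget}, and the tabular JSR has an exact LP characterization~\cite{leetabular}. Parameter-dependent behavior policies~\cite{meyn} are outside our setting. A natural refinement of the JSR is to constrain the switching sequences~\cite{philippe}. Example~\ref{ex:gap} shows that even keeping only the greedy sequences that occur does not give an exact criterion.

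Several tools below are adapted from earlier work. Lemma~\ref{lem:extremal} is a compactness argument of the kind behind Fenichel's uniformity lemma~\cite{fenichel} and the uniformity results for matrix products~\cite{bergerwang,jungers}. Lemma~\ref{lem:lyapunov} is a classical converse Lyapunov construction~\cite{yoshizawa}. Deducing boundedness from a homogeneous field at infinity is the idea of Borkar and Meyn~\cite{borkarmeyn}. Finite-time bounds under Markovian noise are known for contractive maps~\cite{chen2024}. Our stochastic proof uses the Poisson equation~\cite{bmp}, the noise averaging of~\cite{bravo}, and a moment induction as in~\cite{chandak}; a related filter appears in~\cite{leelim}. What is new in that part is the exact hypothesis, the exact exponent, and the uniformity in the reward. The planar argument follows the classical approach to the Markus--Yamabe problem~\cite{olech}, whose continuous two-zone piecewise linear version is true in the plane and false in higher dimensions~\cite{carmona,llibre}.

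\section{Preliminaries}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Convex hulls are denoted by $\co$. A polyhedral cone is a set defined by finitely many homogeneous non-strict linear inequalities. A map $f$ is homogeneous if $f(\sigma x)=\sigma f(x)$ for all $\sigma\ge0$. The JSR of a finite matrix family $\mathcal H$ is
\[
\rho(\mathcal H):=\lim_{k\to\infty}\ \max_{\bA_1,\ldots,\bA_k\in\mathcal H}\|\bA_k\cdots\bA_1\|^{1/k}.
\]
It is less than one if and only if all members of $\mathcal H$ are contractions in a common norm, and it is unchanged by taking the convex hull~\cite{jungers}.

\subsection{Growth Rates of Lipschitz Families}
Fix $L>0$ and a dimension $n$. Let $\calX$ be the set of $L$-Lipschitz fields $f:\R^n\to\R^n$ with $f(0)=0$. By the Arzel\`a--Ascoli theorem, $\calX$ is compact under uniform convergence on bounded sets. We treat two time settings together.
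\begin{itemize}
\item In discrete time, $t\in\{0,1,\ldots\}$, $S_f^t$ is the $t$-fold iterate of $x\mapsto x+\alpha f(x)$ for a fixed $\alpha>0$, and $\Lambda:=1+\alpha L$.
\item In continuous time, $t\in[0,\infty)$, $S_f^t$ is the flow of $\dot x=f(x)$, and $\Lambda:=e^L$.
\end{itemize}
In both settings, $S_f^t$ is $\Lambda^t$-Lipschitz and $S_f^t(x)$ is continuous in $(f,x)$. For $\sigma>0$, the rescaled field $x\mapsto f(\sigma x)/\sigma$ has trajectories $S_f^t(\sigma x)/\sigma$. A family is \emph{scale invariant} if it contains all rescalings of its members.

For a nonempty family $\calE\subset\calX$, define
\begin{equation}\label{eq:radius}
\kappa_t:=\sup_{f\in\calE,\ x\ne0}\frac{\|S_f^t(x)\|}{\|x\|},
\qquad
\varrho(\calE):=\lim_{t\to\infty}\kappa_t^{1/t}=\inf_{t>0}\kappa_t^{1/t}.
\end{equation}
The last equality is Fekete's lemma, since $\kappa_{t+t'}\le\kappa_t\kappa_{t'}$ and $\kappa_t\le\Lambda^t$. The value $\varrho(\calE)$ does not depend on the norm, and $\calE$ and its closure $\overline{\calE}$ have the same $\kappa_t$. For every $\beta>\varrho(\calE)$, there is $C\ge1$ with $\kappa_t\le C\beta^t$ for all $t$.

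The next two lemmas are proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:extremal}
If $\calE\subset\calX$ is nonempty, closed and scale invariant, then there are $f\in\calE$ and a unit vector $x$ such that $\|S_f^t(x)\|\ge\varrho(\calE)^t$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:lyapunov}
Let $f\in\calX$, $C\ge1$ and $0<\beta<\eta<1$. Suppose that $\|S_f^t(x)\|\le C\beta^t\|x\|$ for all $t$ and $x$. Then $U(x):=\sup_t\eta^{-t}\|S_f^t(x)\|$ satisfies
\[
U(0)=0,\qquad U(x)\ge\|x\|,\qquad U(S_f^t(x))\le\eta^tU(x),
\]
and $U$ is $K$-Lipschitz, where $K\ge1$ depends only on $C,\beta,\eta,\Lambda$. Along $x_{k+1}=x_k+\alpha(f(x_k)+e_k)$, and along $\dot x=f(x)+e(t)$ with $e$ continuous, we have respectively
\[
U(x_{k+1})\le\eta U(x_k)+\alpha K\|e_k\|,
\qquad
\tfrac{d}{dt}U(x(t))\le(\log\eta)U(x(t))+K\|e(t)\|\quad\text{a.e.}
\]
In particular, bounded disturbances give bounded trajectories.
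\end{lemma}

\subsection{Markov Decision Processes and Linear Q-Learning}
We use the setting of~\cite{leelim}. The MDP has finite state and action sets $\calS$ and $\calA$, transition matrix $P\in\R^{|\calS||\calA|\times|\calS|}$, rewards $r(s,a,s')$ with expected reward vector $R\in\R^{|\calS||\calA|}$, and discount factor $\gamma\in(0,1)$. The feature matrix $\Phi\in\R^{|\calS||\calA|\times m}$ has rows $\phi(s,a)^\top$ and full column rank. The sampling distribution $d$ is positive, and $D:=\diag(d)$. Put
\[
V_\theta(s):=\max_a\phi(s,a)^\top\theta,\qquad
\phi_{\max}:=\max_{s,a}\|\phi(s,a)\|,\qquad
L:=(1+\gamma)\phi_{\max}^2.
\]
Given observations $o_k=(s_k,a_k,s_k')$ and a deterministic $\theta_0$, linear Q-learning is
\begin{equation}\label{eq:sampled}
\theta_{k+1}=\theta_k+\alpha G(\theta_k,o_k),\qquad
G(\theta,(s,a,s')):=\phi(s,a)\bigl(r(s,a,s')+\gamma V_\theta(s')-\phi(s,a)^\top\theta\bigr).
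\end{equation}
Its mean field is
\[
g_R(\theta):=\Phi^\top DR+h(\theta),\qquad h(\theta):=\Phi^\top D(\gamma PV_\theta-\Phi\theta).
\]
The maps $G(\cdot,o)$ and $h$ are $L$-Lipschitz, and $h$ is homogeneous. A projected Bellman fixed point is a zero of $g_R$. \emph{Deterministic linear Q-learning} is the recursion
\begin{equation}\label{eq:det}
\theta_{k+1}=\bT_\alpha(\theta_k):=\theta_k+\alpha g_R(\theta_k),
\end{equation}
and the \emph{mean flow} is $\dot\theta=g_R(\theta)$. We call either system \emph{globally convergent} if it has a Lyapunov stable equilibrium that attracts every trajectory.

For a deterministic policy $\pi$, let $\Phi_\pi$ be the matrix with rows $\phi(s,\pi(s))^\top$, and define
\[
H_\pi:=\Phi^\top D(\gamma P\Phi_\pi-\Phi),\qquad
\bA_\pi:=I+\alpha H_\pi,\qquad
C_\pi:=\{\theta:\Phi_\pi\theta=V_\theta\}.
\]
On the polyhedral cone $C_\pi$ we have $h(\theta)=H_\pi\theta$. Let $\Theta_\Phi$ be the set of policies for which $C_\pi$ has nonempty interior. Their cones cover $\R^m$, because their union is closed and dense. The condition of~\cite{leelim} is $\rho(\calA_\alpha)<1$, where $\calA_\alpha$ consists of all the matrices $\bA_\pi$. We write $\calG_\alpha:=\{\bA_\pi:\pi\in\Theta_\Phi\}\subset\calA_\alpha$.

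\section{Exact Analysis of Deterministic Linear Q-Learning}

\subsection{Anchored Switching Representation}
For an \emph{anchor} $y\in\R^m$, define
\[
f_y(x):=h(y+x)-h(y).
\]
If $g_R(y)=0$, then $g_R(y+x)=f_y(x)$. Hence the error $\theta-y$ follows $S_{f_y}^t$ in both time settings. For a cone $\calR$ of expected reward vectors with $0\in\calR$, let
\[
Y(\calR):=\{y:g_R(y)=0\text{ for some }R\in\calR\},\qquad
\calE(\calR):=\{f_y:y\in Y(\calR)\}.
\]
The set $Y(\calR)$ is a cone containing $0$. Since $f_y(\sigma x)/\sigma=f_{y/\sigma}(x)$, the family $\calE(\calR)$ and its closure are scale invariant. If $\calR$ is the set of all rewards, then $Y(\calR)=\R^m$, because $\Phi^\top D$ is onto.

The \emph{anchored spectral radius} and the \emph{anchored exponent} are
\[
\rho_\alpha^\star(\calR):=\varrho(\calE(\calR))\ \text{ in discrete time},
\qquad
\lambda^\star(\calR):=-\log\varrho(\calE(\calR))\ \text{ in continuous time}.
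\]
We first compare the anchored radius with the JSR and identify the limit of norm contraction arguments.

\begin{proposition}\label{prop:compare}
For all $\theta,\bar\theta$, there is $H\in\co\{H_\pi:\pi\in\Theta_\Phi\}$ with $h(\theta)-h(\bar\theta)=H(\theta-\bar\theta)$. Consequently,
\[
\rho_\alpha^\star(\calR)\le\rho(\calG_\alpha)\le\rho(\calA_\alpha).
\]
Moreover, $\bT_\alpha$ is a contraction in some norm if and only if $\rho(\calG_\alpha)<1$.
\end{proposition}

\begin{proof}
Cut the segment from $\bar\theta$ to $\theta$ into finitely many pieces, each contained in some $C_\pi$ with $\pi\in\Theta_\Phi$. Summing the increments of $h$ gives the first claim. Thus each step $x\mapsto x+\alpha f_y(x)$ multiplies $x$ by a matrix in $\co(\calG_\alpha)$, which gives the inequalities. The first claim also shows that a common contraction norm for $\calG_\alpha$ is a contraction norm for $\bT_\alpha$. The converse holds because each member of $\calG_\alpha$ is the Jacobian of $\bT_\alpha$ on an open set.
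\end{proof}

The anchored radius can be approached from above by linear programs. Let $\calR$ be polyhedral and $N\ge1$. For policies $\pi,\pi_0,\ldots,\pi_{N-1}\in\Theta_\Phi$, a coordinate $i$ and a sign, consider the following LP in $(R,y,\theta_0,\ldots,\theta_N)$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\pm(\theta_N-y)_i\\
\text{subject to}\quad&R\in\calR,\quad y\in C_\pi,\quad\Phi^\top DR+H_\pi y=0,\quad\|\theta_0-y\|_\infty\le1,\\
&\theta_k\in C_{\pi_k},\quad\theta_{k+1}=\bA_{\pi_k}\theta_k+\alpha\Phi^\top DR\qquad(0\le k<N).
\end{aligned}
\end{equation}
Let $v_N$ be the largest of these finitely many optimal values.

\begin{proposition}\label{prop:lp}
For a polyhedral cone $\calR$, we have $\rho_\alpha^\star(\calR)=\lim_{N\to\infty}v_N^{1/N}=\inf_{N\ge1}v_N^{1/N}$.
\end{proposition}

\begin{proof}
The union of the feasible sets consists of a reward in $\calR$, a fixed point $y$ for that reward, and a trajectory of~\eqref{eq:det} with $\|\theta_0-y\|_\infty\le1$. All other constraints are homogeneous. Therefore $v_N$ is the quantity $\kappa_N$ of~\eqref{eq:radius} for $\calE(\calR)$, computed in the maximum norm.
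\end{proof}

\subsection{Necessary and Sufficient Condition for Convergence}
Lemma~\ref{lem:extremal} gives an extremal trajectory of some field in $\overline{\calE(\calR)}$. Since anchors can escape to infinity, that field need not belong to any reward. The next lemma describes such limits.

\begin{lemma}\label{lem:limit}
Let $\calR$ be a polyhedral cone and let $f\in\overline{\calE(\calR)}$.
\begin{enumerate}[(i)]
\item For every $B>0$, there is $y\in Y(\calR)$ such that $f=f_y$ on $\{x:\|x\|\le B\}$.
\item There are $u\in Y(\calR)$ and a homogeneous $f^\circ\in\calX$ such that $f^\circ=f_u$ near the origin and $f-f^\circ$ is bounded on $\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $Y(\calR)$ is the union of the finitely many polyhedral cones
\[
Y_\pi:=\{y\in C_\pi:-H_\pi y\in\Phi^\top D\calR\}.
\]
Hence $f=\lim_nf_{y_n}$ for a sequence $(y_n)$ in a single $Y_\pi$. Write $Y_\pi=\{y:\ell_i(y)\ge0\text{ for all }i\}$, with a finite list of linear functionals that includes all action gaps
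\[
\ell_{s,a}(y):=\bigl(\phi(s,\pi(s))-\phi(s,a)\bigr)^\top y.
\]
For $y\in Y_\pi$,
\begin{equation}\label{eq:gaps}
f_y(x)=-\Phi^\top D\Phi x+\gamma\Phi^\top DP\Bigl(\max_a\{\phi(s,a)^\top x-\ell_{s,a}(y)\}\Bigr)_{s\in\calS}.
\end{equation}
Pass to a subsequence along which $\ell_i(y_n)\to\Delta_i\in[0,\infty]$ for every $i$, and let $J:=\{i:\Delta_i<\infty\}$. The action $\pi(s)$ has gap zero. When $\|x\|\le B$, an action with gap larger than $2\phi_{\max}B$ therefore does not attain the maximum in~\eqref{eq:gaps}. It follows that $f$ is given by~\eqref{eq:gaps} with the maximum restricted to $(s,a)\in J$ and with $\Delta_{s,a}$ in place of $\ell_{s,a}(y)$.

The linear map $y\mapsto(\ell_i(y))_{i\in J}$ has a linear right inverse on its range, which is closed. Thus there is a convergent sequence $w_n\to w$ with $\ell_i(w_n)=\ell_i(y_n)$ for $i\in J$. For one sufficiently large $n$, the vector $u:=y_n-w_n$ satisfies
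\[
\ell_i(u)=0\quad(i\in J),\qquad\ell_i(u)>0\quad(i\notin J).
\]
In particular, $u\in Y_\pi$. As $\sigma\to\infty$, the value $\ell_i(w+\sigma u)$ equals $\Delta_i$ for $i\in J$ and tends to infinity for $i\notin J$. For large $\sigma$, the anchor $y:=w+\sigma u$ therefore lies in $Y_\pi$ and satisfies (i).

Define $f^\circ$ by replacing each finite $\Delta_{s,a}$ with zero in the formula for $f$. Then $f^\circ$ is homogeneous and $f-f^\circ$ is bounded. At the anchor $u$, the gaps in $J$ vanish and the other gaps are positive, so $f_u=f^\circ$ near the origin. By homogeneity, this also shows that $f^\circ\in\calX$.
\end{proof}

We can now transfer the extremal trajectory to an actual reward. The following statement holds in both time settings.

\begin{proposition}\label{prop:attain}
Let $\calR$ be a polyhedral cone. Suppose that, for each $y\in Y(\calR)$, the origin is Lyapunov stable and globally attracting for $S_{f_y}^t$. Then $\varrho:=\varrho(\calE(\calR))<1$, and there are $y\in Y(\calR)$ and a unit vector $x$ such that $\|S_{f_y}^t(x)\|\ge\varrho^t$ for all $t$.
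\end{proposition}

\begin{proof}
Lemma~\ref{lem:extremal} gives $f\in\overline{\calE(\calR)}$ and a unit vector $x$ with $\|S_f^t(x)\|\ge\varrho^t$ for all $t$. Take $u$ and $f^\circ$ from Lemma~\ref{lem:limit}(ii).

Trajectories of $f_u$ that start close enough to the origin stay in the region where $f_u=f^\circ$, and they tend to zero. By homogeneity, every trajectory of $f^\circ$ tends to zero. The singleton $\{f^\circ\}$ is closed and scale invariant, so Lemma~\ref{lem:extremal} gives $\varrho(\{f^\circ\})<1$. Since $f-f^\circ$ is bounded, Lemma~\ref{lem:lyapunov} shows that the trajectory $S_f^t(x)$ stays in some ball.

By Lemma~\ref{lem:limit}(i), $f$ agrees on this ball with $f_y$ for some $y\in Y(\calR)$. Hence $S_f^t(x)=S_{f_y}^t(x)$ for all $t$. This trajectory tends to zero by hypothesis, and its norm is at least $\varrho^t$. Therefore $\varrho<1$.
\end{proof}

For the existence of a fixed point, we use the following case of Browder's theorem~\cite{browder}. Let $T:\R^m\to\R^m$ be continuous, and let a closed ball $B_0$ be contained in an open ball $B_1$. If for some $N\ge1$ we have $T^k(B_0)\subset B_1$ for $0\le k\le N$ and $T^N(B_1)\subset B_0$, then $T$ has a fixed point. The main result follows.

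\begin{theorem}\label{thm:main}
Let $\alpha>0$, let $\calR$ be a polyhedral cone of rewards, and put $\rho^\star:=\rho_\alpha^\star(\calR)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\rho^\star<1$.
\item Deterministic linear Q-learning is globally convergent for each $R\in\calR$.
\item The programs~\eqref{eq:lp} give $v_N<1$ for some $N$.
\end{enumerate}
If these hold, each $R\in\calR$ has a unique projected Bellman fixed point $\theta^\star$. For every $\varepsilon>0$, there is a constant $C_\varepsilon$, independent of $R\in\calR$ and $\theta_0$, such that
\begin{equation}\label{eq:upper}
\|\theta_k-\theta^\star\|\le C_\varepsilon(\rho^\star+\varepsilon)^k\|\theta_0-\theta^\star\|,\qquad k\ge0.
\end{equation}
Moreover, there are $R\in\calR$ and $\theta_0\ne\theta^\star$ such that
\begin{equation}\label{eq:lower}
\|\theta_k-\theta^\star\|\ge(\rho^\star)^k\|\theta_0-\theta^\star\|,\qquad k\ge0.
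\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lp} shows that (i) and (iii) are equivalent.

Assume (ii). Each $y\in Y(\calR)$ is a fixed point for some $R\in\calR$, so it is the stable and globally attracting fixed point for that reward. Proposition~\ref{prop:attain} gives (i) and~\eqref{eq:lower}.

Assume (i), and fix $R\in\calR$. We have $0\in Y(\calR)$ and $g_R=f_0+\Phi^\top DR$. Lemma~\ref{lem:lyapunov}, applied to $f_0$ with a constant disturbance, gives $\eta<1$, $K\ge1$ and $B\ge0$ such that
\[
\|\bT_\alpha^k(\theta)\|\le K\eta^k\|\theta\|+B\qquad\text{for all }k\text{ and }\theta.
\]
Browder's theorem applies to the centered balls of radii $B+1$ and $(K+1)(B+1)$, with $N$ large. Thus a fixed point $\theta^\star$ exists. It belongs to $Y(\calR)$, so~\eqref{eq:radius} gives~\eqref{eq:upper}. Choosing $\varepsilon<1-\rho^\star$ gives uniqueness and (ii).
\end{proof}

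By Proposition~\ref{prop:compare}, this recovers the existence, uniqueness and convergence conclusions of~\cite[Theorem~1]{leelim} with a rate that is at least as good. The square of the function $U$ in Lemma~\ref{lem:lyapunov} is a piecewise quadratic Lyapunov function that takes the place of their squared norm.

The theorem is also exact for a single reward $R$. Suppose that $\|\theta_k-\theta^\star\|\le C\beta^k\|\theta_0-\theta^\star\|$ for all $k$ and $\theta_0$, with $\beta<1$. By homogeneity, the same bound holds for the reward $\sigma R$ and the fixed point $\sigma\theta^\star$ when $\sigma>0$. By continuity, it holds for $\sigma=0$. Hence such a bound exists if and only if the ray $\{\sigma R:\sigma\ge0\}$ has anchored radius less than one, and that radius is the infimum of the admissible $\beta$.

The next two examples prescribe a map $\Gamma$. For any $\gamma,\bar\alpha\in(0,1)$, Lemma~\ref{lem:realize} in Appendix~\ref{app:realize} builds an MDP with $\bT_{\bar\alpha}=\Gamma+b$, where $b=\bar\alpha\Phi^\top DR$ ranges over $\R^m$. The first example shows that the gain over the JSR is unbounded.

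\begin{example}\label{ex:gap}
Fix $M>2$ and $\delta\in[0,1)$. Let $p(u,z):=\max\{0,u,z\}-\max\{0,u\}$ and
\[
\Gamma(x):=\bigl(Mp(x_2,x_3),\ Mp(x_1,-x_3),\ -\delta x_3\bigr).
\]
Let $\calR$ be the set of all rewards. The function $p$ is $1$-Lipschitz in each variable, and $0\le p(u,z)\le\max\{0,z\}$. For an anchor with $y_3\le0$, the vector $x':=\Gamma(y+x)-\Gamma(y)$ therefore satisfies
\[
x_3'=-\delta x_3,\qquad|x_1'|\le M|x_3|,\qquad|x_2'|\le M(|x_1|+|x_3|).
\]
For $y_3\ge0$, the same holds with the first two coordinates exchanged. These triangular bounds give $\rho_{\bar\alpha}^\star(\calR)=\delta$. When $\delta=0$, every run reaches its fixed point in three steps. The error of the mean flow obeys $\bar\alpha\dot x=x'-x$, so the same bounds give $\lambda^\star(\calR)\ge1/\bar\alpha$.

On the open sets $\{0<x_2<x_3\}$ and $\{0<x_1<-x_3\}$, the Jacobians of $\Gamma$ are
\[
J_1=\begin{bmatrix}0&-M&M\\0&0&0\\0&0&-\delta\end{bmatrix},
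\qquad
J_2=\begin{bmatrix}0&0&0\\-M&0&-M\\0&0&-\delta\end{bmatrix}.
\]
Both belong to $\calG_{\bar\alpha}$. The product $J_2J_1$ has eigenvalue $M^2$, so $\rho(\calA_{\bar\alpha})\ge\rho(\calG_{\bar\alpha})\ge M$. The average $(J_1+J_2)/2$ has eigenvalue $M/2$, so
\[
\rho(\calG_\alpha)\ge1+\frac{\alpha}{\bar\alpha}\Bigl(\frac M2-1\Bigr)>1\qquad\text{for every }\alpha>0.
\]
Thus $\bT_\alpha$ is not a contraction in any norm at any step-size.

Finally, let $\delta>0$, $R=0$ and $w:=M/(M+\delta)$. The trajectory from $\theta_0=(0,w,1)$ has $\theta_1=\delta(w,0,-1)$ and $\theta_2=\delta^2\theta_0$. It alternates between the two open sets. The product of the Jacobians along this actual trajectory grows at least as fast as $M^k$, although the error decays as $\delta^k$. Removing the mode sequences that never occur would therefore not make the JSR exact.
\end{example}

The second example shows that polyhedrality cannot be weakened to closedness and convexity.

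\begin{example}\label{ex:polyhedral}
Let
\[
\Gamma(x):=\bigl(\max\{x_1,-x_2\}-\max\{0,x_1,-x_2\},\ 0,\ 0\bigr),
\]
and let $\calR$ be the closed convex cone of rewards for which $b\ge0$ and $b_2^2\le b_1b_3$. After one step, the last two coordinates equal $b_2$ and $b_3$. The first coordinate then follows $z\mapsto b_1+\min\{0,\max\{z,-b_2\}\}$. If $b_1=0$, then $b_2=0$ and every run reaches the fixed point $b$ in two steps. If $b_1>0$, every run reaches $b$ within $3+\lceil b_2/b_1\rceil$ steps. Since $\bT_{\bar\alpha}$ is Lipschitz, the recursion is globally convergent for each $R\in\calR$.

Now take $b=(\varepsilon,1,1/\varepsilon)$ and $\theta_0=(-1,1,1/\varepsilon)$. For $k\le1/\varepsilon$, the error has norm $1+\varepsilon-k\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\kappa_k\ge1$ for every $k$, so $\rho_{\bar\alpha}^\star(\calR)\ge1$.
\end{example}

\section{Finite-Time Error Analysis of Linear Q-Learning}

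\subsection{Observation Model and Drift Estimate}
Let $(o_k)$ be an irreducible Markov chain on $\{(s,a,s'):P(s'\mid s,a)>0\}$, with arbitrary initial law, transition matrix $\mathsf P$, and stationary law $\varpi(s,a,s')=d(s,a)P(s'\mid s,a)$. Define
\[
Z:=(I-\mathsf P+\mathbf 1\varpi^\top)^{-1},\qquad
\tau:=\max_o\sum_{o'}|Z(o,o')|.
\]
Then $(I-\mathsf P)Z=I-\mathbf 1\varpi^\top$, and $\tau\ge1$ because $Z\mathbf 1=\mathbf 1$. Independent sampling has $Z=I$ and $\tau=1$.

Let $\widehat G(\theta,o):=\sum_{o'}Z(o,o')G(\theta,o')$, which is $\tau L$-Lipschitz in $\theta$. The identity for $Z$ decomposes the noise $w_j:=G(\theta_j,o_j)-g_R(\theta_j)$ as
\begin{equation}\label{eq:poisson}
w_j=M_j+u_j-u_{j+1}+\zeta_j,
\end{equation}
where
\begin{align*}
u_j&:=\widehat G(\theta_j,o_j),\qquad
\zeta_j:=\widehat G(\theta_{j+1},o_{j+1})-\widehat G(\theta_j,o_{j+1}),\\
M_j&:=\widehat G(\theta_j,o_{j+1})-\E\bigl[\widehat G(\theta_j,o_{j+1})\mid o_0,\ldots,o_j\bigr].
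\end{align*}
The $M_j$ are martingale differences, so they are orthogonal in $L^2$.

The next lemma turns a positive anchored exponent into a drift inequality whose constants depend on neither the reward nor the step-size.

\begin{lemma}\label{lem:drift}
Let $0<c<\lambda^\star(\calR)$ and $\delta:=(\lambda^\star(\calR)-c)/3$. Then $c+3\delta\le L$. There is $K\ge1$ such that each $f\in\calE(\calR)$ has a $K$-Lipschitz function $U$ with $U(0)=0$, $U(x)\ge\|x\|$, and
\[
U(x+\alpha f(x))\le\bigl(1-(c+\delta)\alpha\bigr)U(x),\qquad 0<\alpha\le\frac{\delta}{2KL^2}.
\]
In particular, $\rho_\alpha^\star(\calR)\le1-c\alpha$ for these step-sizes.
\end{lemma}

\begin{proof}
The flow satisfies $\|S_f^t(x)\|\ge e^{-Lt}\|x\|$, so $\lambda^\star(\calR)\le L$. Put $\mu:=c+2\delta<\lambda^\star(\calR)$. Apply Lemma~\ref{lem:lyapunov} in continuous time with $\eta=e^{-\mu}$. By~\eqref{eq:radius}, one constant $K$ works for all $f\in\calE(\calR)$. Since $\alpha L\le1$,
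\[
\|S_f^\alpha(x)-x-\alpha f(x)\|\le(e^{\alpha L}-1-\alpha L)\|x\|\le\alpha^2L^2\|x\|.
\]
Therefore
\[
U(x+\alpha f(x))\le(e^{-\mu\alpha}+KL^2\alpha^2)U(x)\le(1-\mu\alpha+2KL^2\alpha^2)U(x).
\]
The drift inequality follows from $2KL^2\alpha\le\delta$, and iterating it gives the last claim.
\end{proof}

\subsection{Exact Condition for the Finite-Time Bound}
The bound of~\cite[Theorem~6]{leelim} consists of an exponential transient and a term that vanishes as $\alpha\downarrow0$. Any bound of this form implies statement (iii) below. The theorem therefore identifies the weakest hypothesis under which such a bound can hold.

\begin{theorem}\label{thm:stochastic}
Let $\calR$ be a polyhedral cone of rewards. The following are equivalent.
\begin{enumerate}[(i)]
\item $\lambda^\star(\calR)>0$.
\item The mean flow is globally convergent for each $R\in\calR$.
\item For each reward function with $R\in\calR$, there are $\theta^\star\in\R^m$ and $C,c>0$ such that~\eqref{eq:sampled} satisfies
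\begin{equation}\label{eq:weak}
\limsup_{\alpha\downarrow0}\E\|\theta_{\lfloor t/\alpha\rfloor}-\theta^\star\|\le Ce^{-ct}\|\theta_0-\theta^\star\|\qquad\text{for all }t\ge0\text{ and }\theta_0.
\end{equation}
\end{enumerate}
Suppose that these hold. Fix $c\in(0,\lambda^\star(\calR))$, take $\delta$ and $K$ from Lemma~\ref{lem:drift}, and let
\[
0<\alpha\le\frac{\delta^2}{256K^2\tau^2L^3}.
\]
Then every reward function with $R\in\calR$ has a unique projected Bellman fixed point $\theta^\star$, and for all $\theta_0$ and $k\ge0$,
\begin{equation}\label{eq:finite}
\|\theta_k-\theta^\star\|_{L^2}\le2K(1-c\alpha)^k\|\theta_0-\theta^\star\|+\frac{16K\tau\sqrt{\alpha L}}{\delta}\,\nu,
\qquad\nu:=\max_o\|G(\theta^\star,o)\|.
\end{equation}
For some reward in $\calR$, inequality~\eqref{eq:weak} fails for every $c>\lambda^\star(\calR)$ and every $C$.
\end{theorem}

\begin{proof}
We first show that (i) implies~\eqref{eq:finite}, and hence (iii). The step-size satisfies $\alpha\le\delta/(2KL^2)$ and $\alpha L\le1/256$. Lemma~\ref{lem:drift} and Theorem~\ref{thm:main} give a unique fixed point $\theta^\star$. Let $f:=f_{\theta^\star}$, take $U$ from Lemma~\ref{lem:drift}, and set $x_k:=\theta_k-\theta^\star$. Define
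\[
\beta:=1-c\alpha,\qquad
\omega:=\frac{8K\tau\sqrt{\alpha L}}{\delta},\qquad
B_k:=2K\beta^k\|x_0\|+2\omega\nu,\qquad
N_k:=\nu+LB_k.
\]
Then $\omega L\le1/2$, and $N_j\le\beta^{-(n-j)}N_n$ for $j\le n$. We prove $\|x_k\|_{L^2}\le B_k$ by induction. The case $k=0$ is clear. Assume the bound for all $j<k$. Since $\|G(\theta_j,o)\|\le\nu+L\|x_j\|$ for every $o$, we have for $j<k$
\[
\|u_j\|_{L^2}\le\tau N_j,\quad
\|M_j\|_{L^2}\le\tau N_j,\quad
\|\zeta_j\|_{L^2}\le\alpha L\tau N_j,\quad
\|u_{j+1}\|_{L^2}\le2\tau N_j.
\]

Let $q:=1-2\alpha L$, and define the averaged noise by $\xi_0:=0$ and $\xi_{j+1}:=q\xi_j+\alpha w_j$. By~\eqref{eq:poisson},
\[
\xi_{j+1}+\alpha u_{j+1}=q(\xi_j+\alpha u_j)+\alpha(M_j+\zeta_j+2\alpha Lu_j).
\]
Hence, for $1\le n\le k$,
\[
\xi_n=\alpha q^nu_0-\alpha u_n+\alpha\sum_{j<n}q^{n-1-j}(M_j+\zeta_j+2\alpha Lu_j).
\]
Because $c\le L$, we have $q\le\beta(1-\alpha L)$, and so $q^{n-1-j}N_j\le(1-\alpha L)^{n-1-j}N_{n-1}$. In $L^2$, the two boundary terms contribute at most $3\alpha\tau N_{n-1}$. By orthogonality, the martingale terms contribute at most $\sqrt{\alpha/L}\,\tau N_{n-1}$. The remaining terms contribute at most $3\alpha\tau N_{n-1}$. Using $\alpha L\le1/256$, we obtain
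\begin{equation}\label{eq:xi}
\|\xi_n\|_{L^2}\le\bigl(6\alpha+\sqrt{\alpha/L}\bigr)\tau N_{n-1}\le2\tau\sqrt{\alpha/L}\,N_n.
\end{equation}

The sequence $z_j:=x_j-\xi_j$ satisfies
\[
z_{j+1}=z_j+\alpha f(z_j)+\alpha\bigl(f(x_j)-f(z_j)+2L\xi_j\bigr).
\]
Lemma~\ref{lem:drift} gives $U(z_{j+1})\le(\beta-\delta\alpha)U(z_j)+3\alpha KL\|\xi_j\|$. Iterate this inequality, and use $\|x_k\|\le U(z_k)+\|\xi_k\|$, the bound~\eqref{eq:xi}, and
\[
\sum_{j<k}(\beta-\delta\alpha)^{k-1-j}\beta^{-(k-j)}\le\frac1{\delta\alpha}.
\]
The result is
\begin{align*}
\|x_k\|_{L^2}
&\le K\beta^k\|x_0\|+\Bigl(\frac{3KL}{\delta}+1\Bigr)2\tau\sqrt{\alpha/L}\,N_k\\
&\le K\beta^k\|x_0\|+\omega\nu+\omega LB_k\le B_k.
\end{align*}
This proves~\eqref{eq:finite}.

Next assume (iii), and fix a reward, $\theta_0$ and $t$. Since $G$ has linear growth, the iterates with $k\le t/\alpha$ are bounded by a deterministic constant independent of $\alpha$. By~\eqref{eq:poisson}, $\|\alpha\sum_{j<k}w_j\|_{L^2}=O(\sqrt\alpha)$ uniformly over these $k$. The discrete Gronwall inequality then shows that the sampled iterates are within $O(\sqrt\alpha)$ of the deterministic iterates in $L^2$. The latter form Euler's scheme for the mean flow, so $\theta_{\lfloor t/\alpha\rfloor}\to\theta(t)$ in $L^2$. Thus~\eqref{eq:weak} gives
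\begin{equation}\label{eq:flow}
\|\theta(t)-\theta^\star\|\le Ce^{-ct}\|\theta_0-\theta^\star\|,
\end{equation}
which proves (ii).

Finally, assume (ii). Proposition~\ref{prop:attain} in continuous time gives (i). It also gives a reward in $\calR$ with a trajectory whose error has norm at least $e^{-\lambda^\star(\calR)t}$ for all $t$. For this reward, \eqref{eq:flow}, and hence~\eqref{eq:weak}, is impossible when $c>\lambda^\star(\calR)$.
\end{proof}

The hypothesis of~\cite[Theorem~6]{leelim} is $\rho(\calA_{\bar\alpha})<1$ for some $\bar\alpha>0$, and it implies (i). To see this, choose $\bar\beta\in(\rho(\calA_{\bar\alpha}),1)$. By~\cite[Theorem~1]{leelim}, $\bT_{\bar\alpha}$ contracts by $\bar\beta$ in some norm. For $\alpha\le\bar\alpha$, the map $\bT_\alpha=(1-\alpha/\bar\alpha)I+(\alpha/\bar\alpha)\bT_{\bar\alpha}$ then contracts by $1-\alpha(1-\bar\beta)/\bar\alpha$ in that norm. Letting $\alpha\downarrow0$ and then decreasing $\bar\beta$ gives $\lambda^\star(\calR)\ge(1-\rho(\calA_{\bar\alpha}))/\bar\alpha$. Example~\ref{ex:gap} satisfies (i) and violates their hypothesis. In addition, the noise term in~\eqref{eq:finite} does not depend on $\theta_0$, whereas theirs does.

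\section{Closed-Form Criterion for Two-Dimensional Blocks}
In this section $\calR$ is the set of all rewards, and we omit it from the notation. Let
\[
\lambda_0:=-\max\{\operatorname{Re}z:z\text{ is an eigenvalue of }H_\pi\text{ for some }\pi\in\Theta_\Phi\}.
\]
We identify a class in which the individual modes determine the anchored exponent. The first step concerns a single field in dimension at most two.

\begin{lemma}\label{lem:planar}
Let $n\le2$, and let
\[
f(x)=b+\sum_ju_j\max_a\{w_{j,a}^\top x+c_{j,a}\}
\]
be a field on $\R^n$ with finitely many terms and $f(0)=0$. Suppose that at every point $f$ agrees with one of finitely many affine maps $H_ix+b_i$, and that all eigenvalues of all $H_i$ have real part at most $-\lambda<0$. Then, for each $c\in(0,\lambda)$, there is $C$ such that all solutions of $\dot x=f(x)$ satisfy $\|x(t)\|\le Ce^{-ct}\|x(0)\|$.
\end{lemma}

\begin{proof}
We use the fact that two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree. For $n=1$, it gives $f'\le-\lambda$ almost everywhere, which proves the claim. Let $n=2$. We show that every nonzero solution satisfies
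\begin{equation}\label{eq:exponent}
\limsup_{t\to\infty}t^{-1}\log\|x(t)\|\le-\lambda.
\end{equation}

First suppose that $f$ is homogeneous and that, for each $x$, $f(x)=H_ix$ for some $i$. The direction $v=x/\|x\|$ solves an autonomous Lipschitz equation on the circle, whose rest points are the zeros of $\det[v,f(v)]$. Moreover, $\frac{d}{dt}\log\|x\|=v^\top f(v)$. If a rest point exists, then $v(t)$ converges to a rest point $\bar v$. This is an eigenvector of some $H_i$ with eigenvalue $\bar v^\top f(\bar v)\le-\lambda$, and~\eqref{eq:exponent} follows. If there is no rest point, then $W:=\det[x,f(x)]$ satisfies $|W|\ge\varepsilon\|x\|^2$ for some $\varepsilon>0$. At almost every time with $f(x(t))=H_ix(t)$, the Cayley--Hamilton theorem gives
\[
\dot W=\det[x,H_i^2x]=(\tr H_i)W.
\]
Since $\tr H_i\le-2\lambda$, we again obtain~\eqref{eq:exponent}. By Lemma~\ref{lem:extremal}, such a homogeneous field is exponentially stable.

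Now let $f$ be general. Deleting $b$ and all $c_{j,a}$ gives the field $f^\infty(x)=\lim_{\sigma\to\infty}f(\sigma x)/\sigma$, and $f-f^\infty$ is bounded. At a zero $p$ of $f$, the field $f^p(x):=\lim_{\sigma\downarrow0}f(p+\sigma x)/\sigma$ agrees with $f(p+x)$ for small $x$. In either limit we can pass to a subsequence on which one affine map is active. Hence $f^\infty$ and $f^p$ are of the homogeneous type just treated. It follows that every equilibrium of $f$ is asymptotically stable and, by Lemma~\ref{lem:lyapunov}, that every forward trajectory is bounded.

There is no periodic orbit. The flux of $f$ through such an orbit would be zero, whereas Green's formula for Lipschitz fields and the bound $\operatorname{div}f\le-2\lambda$ almost everywhere make it negative. The Poincar\'e--Bendixson theorem~\cite[Chapter~VII]{hartman} states that the limit set of a bounded planar trajectory contains an equilibrium or is a periodic orbit. Thus every trajectory converges to an equilibrium. The basins of the equilibria are disjoint open sets that cover the plane, so the origin is the only equilibrium. Each trajectory eventually follows $f^0$, which proves~\eqref{eq:exponent}.

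The rescalings of $f$, together with $f^0$ and $f^\infty$, form a closed scale invariant family. All its nonzero trajectories satisfy~\eqref{eq:exponent}. By Lemma~\ref{lem:extremal}, its radius is at most $e^{-\lambda}$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:planar}
Suppose that, in a common real basis, the matrices $H_\pi$ with $\pi\in\Theta_\Phi$ are block upper triangular with a common partition into blocks of size at most two. Then the equivalent statements of Theorem~\ref{thm:stochastic} hold for the set of all rewards if and only if $\lambda_0>0$. In that case,
\[
\lambda^\star=\lambda_0,\qquad\rho_\alpha^\star=1-\lambda_0\alpha+o(\alpha)\quad\text{as }\alpha\downarrow0.
\]
\end{theorem}

\begin{proof}
If $y$ is interior to $C_\pi$, then $f_{\sigma y}$ converges to the linear field $H_\pi$ as $\sigma\to\infty$. Hence $\lambda^\star\le\lambda_0$ and $\rho_\alpha^\star\ge1-\lambda_0\alpha$. In particular, $\lambda_0>0$ is necessary.

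Assume $\lambda_0>0$. Fix an anchor $y$ and $c\in(0,\lambda_0)$, and write $x=(x^1,x^2,\ldots)$ in blocks in the given basis. By Proposition~\ref{prop:compare}, block $i$ of $f_y(x)$ does not depend on $x^j$ for $j<i$. Therefore
\[
\dot x^i=\tilde f_i(x^i)+e^i,\qquad\|e^i\|\le L'\sum_{j>i}\|x^j\|,
\]
where $L'$ is a constant and $\tilde f_i$ is block $i$ of $f_y$ with all other blocks of $x$ set to zero. The field $\tilde f_i$ satisfies the hypotheses of Lemma~\ref{lem:planar} with $\lambda=\lambda_0$, the linear parts being the $i$th diagonal blocks of the $H_\pi$.

Choose $\mu\in(c,\lambda_0)$. Lemmas~\ref{lem:planar} and~\ref{lem:lyapunov} give functions $U_i$, comparable to the norm, with $\frac{d}{dt}U_i(x^i)\le-\mu U_i(x^i)+K_i\|e^i\|$ almost everywhere. Induction from the last block to the first gives $\|x(t)\|\le C_{y,c}e^{-ct}\|x(0)\|$.

Proposition~\ref{prop:attain} now applies and gives an anchor with a trajectory of norm at least $e^{-\lambda^\star t}$. Comparing the two bounds at that anchor gives $\lambda^\star\ge c$ for every $c<\lambda_0$. Thus $\lambda^\star=\lambda_0$. Finally, Lemma~\ref{lem:drift} gives $\rho_\alpha^\star\le1-c\alpha$ for each $c\in(0,\lambda_0)$ and all sufficiently small $\alpha$.
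\end{proof}

The block hypothesis always holds for $m=2$. Each state then contributes at most $|\calA|$ boundary rays to the partition into greedy cones. The exact test is therefore $\tr H_\pi<0<\det H_\pi$ for at most $|\calS||\calA|$ distinct matrices. The hypothesis also holds in every dimension when $\Phi^\top D\Phi$ is a multiple of the identity and $P$ has rank at most two. In that case the range of $\Phi^\top DP$ is invariant under every $H_\pi$, and each $H_\pi$ acts as a scalar on the quotient.

Blocks of size three cannot be allowed. Carmona et al.~\cite{carmona} found a field $Ax+u\max\{0,w^\top x\}$ on $\R^3$ whose origin is unstable although $A$ and $A+uw^\top$ are both Hurwitz. Lemma~\ref{lem:realize} realizes this field as $h$.

The last example shows that the two-feature test goes beyond contraction even for data from a single behavior trajectory.

\begin{example}\label{ex:behavior}
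Consider states $0,1,2,3$ and actions $1,2$. Let $e_1,e_2$ be the standard basis of $\R^2$, and let $n>10$.
\begin{itemize}
\item In state $0$, action $i$ has feature $e_i$ and leads to state $i$.
\item In states $1$ and $2$, action $1$ has zero feature and leads to state $0$. Action $2$ leads to state $3$, with feature $ne_2$ in state $1$ and $-ne_1$ in state $2$.
\item State $3$ has zero features and leads to state $0$.
\end{itemize}
The behavior policy takes action $2$ with probability $n^{-2}$ in states $1$ and $2$, and is uniform elsewhere. Let $d$ be its stationary distribution and $q:=d(0,1)=d(0,2)$. Then
\[
h(x)=-2qx+\gamma nq\bigl(\max\{0,x_2\},\ \max\{0,-x_1\}\bigr).
\]
All eigenvalues of the four modes have real part $-2q$. By Theorem~\ref{thm:planar}, $\lambda^\star=2q$, so~\eqref{eq:finite} holds for all rewards and every $\gamma\in(0,1)$.

Two of the modes are $H_1=q(-2I+\gamma ne_1e_2^\top)$ and $H_2=q(-2I-\gamma ne_2e_1^\top)$. If $\bT_\alpha$ were a contraction in some norm, then $e^{tH_i}=e^{-t/\alpha}e^{(t/\alpha)(I+\alpha H_i)}$ would be nonexpansive in that norm. However, for $t=1/(2q)$ and $\gamma\ge10/n$,
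\[
\tr\bigl(e^{tH_1}e^{tH_2}\bigr)=e^{-2}\bigl(2-\gamma^2n^2/4\bigr)\le-23e^{-2}<-2,
\]
so the product has spectral radius greater than one. The JSR condition thus fails at every step-size once $\gamma\ge10/n$, and this threshold can be made arbitrarily small.
\end{example}

\section{Conclusion}
Holding the fixed point in place turns the switching representation of linear Q-learning into an exact criterion. On every polyhedral cone of rewards, global convergence for each reward is equivalent to uniform exponential convergence and to a finite LP certificate. The continuous-time criterion is exact for small-step finite-time bounds, and it has a closed form for two-dimensional blocks. Outside that class we make no claim of efficiency: the number of linear programs grows exponentially with the horizon, and we have no a priori bound on the horizon or on the constants $C_\varepsilon$ and $K$.

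\appendix

\section{Proofs for the Growth Rate Lemmas}\label{app:growth}

\begin{proof}[Proof of Lemma~\ref{lem:extremal}]
Put $\varrho:=\varrho(\calE)$. The claim is trivial if $\varrho=0$, so let $\varrho>0$ and suppose that it fails. Then the open sets
\[
\{(f,x):\|S_f^t(x)\|<\beta^t\},\qquad t>0,\quad0<\beta<\varrho,
\]
cover the compact set $\calE\times\{x:\|x\|=1\}$. A finite subcover gives positive times $t_1,\ldots,t_N$ and one $\beta\in(0,\varrho)$ such that each pair $(f,x)$ in this set satisfies $\|S_f^{t_i}(x)\|\le\beta^{t_i}\|x\|$ for some $i$. By scale invariance, the same holds for all $f\in\calE$ and all $x\in\R^n$.

Apply this repeatedly along a trajectory. Up to any time $t$, the trajectory splits into such pieces and a remainder of length at most $T:=\max_it_i$. Since $\beta<\varrho\le\Lambda$, we obtain $\kappa_t\le(\Lambda/\beta)^T\beta^t$. This gives $\varrho\le\beta$, a contradiction.
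\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyapunov}]
The first three properties follow from the definition of $U$. Let $t_0:=\log C/\log(\eta/\beta)$. The terms with $t>t_0$ are at most the term with $t=0$, so the supremum may be restricted to $t\le t_0$. Hence $U$ is Lipschitz with $K:=(\Lambda/\eta)^{t_0}$. The discrete inequality follows from $x_{k+1}=S_f^1(x_k)+\alpha e_k$. In continuous time, $x(t+s)=S_f^s(x(t))+se(t)+o(s)$ as $s\downarrow0$, so
\[
U(x(t+s))\le\eta^sU(x(t))+Ks\|e(t)\|+o(s).
\]
The function $t\mapsto U(x(t))$ is locally Lipschitz, and the differential inequality follows at every point of differentiability.
\end{proof}

\section{Realization of the Examples}\label{app:realize}

\begin{lemma}\label{lem:realize}
Let $\gamma,\bar\alpha\in(0,1)$, and let $\Gamma(\theta)=\sum_{j=1}^Ju_j\max_{a\in\calA}w_{j,a}^\top\theta$ with $u_j,w_{j,a}\in\R^m$. There are a finite MDP with discount factor $\gamma$, a positive sampling distribution, and a feature matrix of full column rank such that
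\[
\bT_{\bar\alpha}(\theta)=\Gamma(\theta)+\bar\alpha\Phi^\top DR\qquad\text{for every }R.
\]
Linear terms and shorter maxima are included by repeating vectors $w_{j,a}$.
\end{lemma}

\begin{proof}
Sample actions uniformly in every state. Start with an absorbing state $0$ that has zero features. Put $q:=1/(4J)$. For each $j$, add a state $j$ of sampling mass $q$, in which every action has feature $\varepsilon u_j$ and leads to a new state $j'$. State $j'$ has sampling mass $q'\le q$ and features $w_{j,a}/(\bar\alpha\gamma q\varepsilon)$, and it leads to state $0$.

Choose first $\varepsilon>0$ and then $q'>0$ so small that the contribution $\Sigma$ of these states to $\Phi^\top D\Phi$ satisfies $\Sigma\prec I/\bar\alpha$. Write $I/\bar\alpha-\Sigma=\frac1{4m}\sum_{i=1}^mz_iz_i^\top$. For each $i$, add a state of mass $1/(4m)$ that has feature $z_i$ and leads to state $0$. Give the remaining mass, which is at least $1/4$, to state $0$.

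Then $\bar\alpha\Phi^\top D\Phi=I$, so $\Phi$ has full column rank. Since $V_\theta(0)=0$, only the transitions $j\to j'$ contribute to $\bar\alpha\gamma\Phi^\top DPV_\theta$, and their contribution is $\Gamma(\theta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{bergerwang} M.~A. Berger and Y.~Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166, 1992.

\bibitem{borkarmeyn} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38, 2000.

\bibitem{bravo} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM J. Control Optim.}, 62, 2024.

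\bibitem{browder} F.~E. Browder. On a generalization of the Schauder fixed point theorem. \emph{Duke Math. J.}, 26, 1959.

\bibitem{carmona} V.~Carmona, E.~Freire, E.~Ponce, and F.~Torres. The continuous matching of two stable linear systems can be unstable. \emph{Discrete Contin. Dyn. Syst.}, 16, 2006.

\bibitem{chandak} S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

\bibitem{chen2024} Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam. A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. \emph{Oper. Res.}, 72, 2024.

\bibitem{chen2022} Z.~Chen, S.~Zhang, T.~T. Doan, J.-P. Clarke, and S.~T. Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. \emph{Automatica}, 146, 2022.

\bibitem{fenichel} N.~Fenichel. Persistence and smoothness of invariant manifolds for flows. \emph{Indiana Univ. Math. J.}, 21, 1971.

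\bibitem{hartman} P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{jungers} R.~Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{leetabular} D.~Lee. Switching theory for Q-learning. arXiv:2604.19569, 2026.

\bibitem{leetarget} D.~Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.

\bibitem{leelim} D.~Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

\bibitem{limlee} H.-D. Lim and D.~Lee. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.

\bibitem{llibre} J.~Llibre and X.~Zhang. The Markus--Yamabe conjecture for continuous and discontinuous piecewise linear differential systems. \emph{Proc. Amer. Math. Soc.}, 149, 2021.

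\bibitem{melo} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. In \emph{ICML}, 2008.

\bibitem{meyn} S.~Meyn. Stability of Q-learning through design and optimism. arXiv:2307.02632, 2023.

\bibitem{olech} C.~Olech. On the global stability of an autonomous system on the plane. \emph{Contributions to Differential Equations}, 1, 1963.

\bibitem{philippe} M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers. Stability of discrete-time switching systems with constrained switching sequences. \emph{Automatica}, 72, 2016.

\bibitem{watkins} C.~J. C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8, 1992.

\bibitem{yoshizawa} T.~Yoshizawa. \emph{Stability Theory by Liapunov's Second Method}. Mathematical Society of Japan, 1966.

\end{thebibliography}

\end{document}
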